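\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newcommand{\PP}{\mathbb{P}}

\title{\bf A short proof that fractional quasi $p$-norms concentrate uniformly in $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fractional quasi $p$-norms have been proposed as a remedy for the concentration of distances in high dimension. Tyukin, Grechuk, Mirkes and Gorban proved that, for vectors with i.i.d.\ coordinates having light tails and a finite negative moment, these quasi-norms nevertheless concentrate exponentially, at a rate that does not depend on $p$. We give a short, self-contained proof of their theorem in full, including the range $0<p\le\infty$ for bounded coordinates. One elementary inequality replaces the analysis of the rate function at fixed $p$, its limit as $p\to0$, and the semicontinuity argument that joins the two. Large values of $p$ reduce to a single value by monotonicity. The proof yields an explicit rate, quadratic in the deviation, on every bounded range of admissible $p$. We also show that the negative moment assumption is necessary.
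\end{abstract}

\section{Introduction}

Nearest neighbour search and clustering need some points to be noticeably closer than others. In high dimension this may fail, because the $\ell^p$ lengths of random vectors tend to be almost equal \cite{Beyer}. Aggarwal, Hinneburg and Keim \cite{AHK} suggested that contrast could be improved by using
\[
\|{\bf x}\|_p=\Big(\sum_{i=1}^n|x_i|^p\Big)^{1/p}
\]
with $p<1$. Later work showed that fractional quasi-norms are not always less concentrated than the Euclidean norm \cite{FWV}, and found no systematic advantage for them in classification \cite{MAG}.

Tyukin, Grechuk, Mirkes and Gorban \cite{TGMG} determined the limits of this proposal for a wide class of product distributions. Their main result \cite[Theorem 3]{TGMG} is an exponential concentration bound which no choice of $p$ can escape. Their proof, the only one we know, studies the optimal exponential rate as a function of $p$: at each fixed $p$, as $p\to0$, and as $p\to\infty$. This leads to the question answered here:

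\vspace{2mm}
{\it Does uniform concentration follow from a direct estimate, with no analysis of the limits of the rate?}

\subsection{Motivation for rescaling the coordinates}

For fixed $p$ the problem concerns the i.i.d.\ sum $\sum_i|x_i|^p$, and classical tools apply; see Biau and Mason \cite{BM} for $p$-norms, and Barczy and P\'ales \cite[Theorem 6.1]{BP} for large deviations of more general means. The difficulty is that changing the norm by a factor $1\pm\delta$ changes this sum only by the factor $(1\pm\delta)^p=1+O(p)$. Thus, for coordinates in $[0,1]$, Hoeffding's inequality gives a rate of order $p^2$ as $p\to0$.

However, the fluctuations of $|x_i|^p$ may also be of order $p$. This can be seen in the asymptotic variance computed in \cite[Proposition 3]{BM}, and it suggests working with
\[
\frac{|x_i|^p-1}{p},
\]
the power transform of Box and Cox \cite{BC}. For $p\le q$ this variable lies between $\log|x_i|$ and $|x_i|^q/q$. A negative moment of $|x_i|$ controls the first of these bounds, and the light tail assumption controls the second. Hence the transformed variables have an exponential moment bounded independently of $p$, and the usual argument for Bernstein's inequality applies to all of them at once.

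\subsection{Contribution and organization of the paper}

Write $\mu_p=E[|x_i|^p]$. In this paper
\begin{itemize}
\item[(i)] we reprove, under the hypotheses of \cite{TGMG} and with the same rate $f^*(\delta)>0$, the bound
\[
\PP\left(1-\delta<\frac{\|{\bf x}\|_p}{(n\mu_p)^{1/p}}<1+\delta\right)\ge1-2e^{-nf^*(\delta)}
\]
and its one-sided versions (Theorem \ref{thm:uniform});
\item[(ii)] we obtain along the way an explicit rate $c\delta^2$, valid for all $\delta\in(0,1)$ and all $p$ in a bounded admissible range (Proposition \ref{prop:small});
\item[(iii)] we prove that such a uniform bound forces a finite negative moment (Proposition \ref{prop:converse}).
\end{itemize}

The ingredients are not new. The expansion in Proposition \ref{prop:general} is the standard one behind Bernstein-type inequalities; see \cite[Chapter 2]{BLM} and \cite{LW}. The monotonicity of $(u^p-1)/p$ in $p$, and a Chernoff parameter of order $1/p$, both appear in \cite[Propositions 1 and 3]{TGMG}, where they are used to pass to a limit. The treatment of the upper tail for large $p$ follows \cite[Proposition 6]{TGMG}. The simplification comes from using the monotonicity to bound the rates directly, for both small and large $p$.

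Section \ref{sec:general} contains the assumptions and the general estimate. For completeness it also proves the two companion theorems of \cite{TGMG}, which are not needed for (i). Section \ref{sec:uniform} proves uniform concentration. Section \ref{sec:discussion} compares the two proofs and establishes (iii), and Section \ref{sec:conclusion} concludes. Theorems and assumptions are numbered as in \cite{TGMG}. Table \ref{tab:guide} lists everything that the proof of Theorem \ref{thm:uniform} uses.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Step & Tool\\
\hline\hline
From probabilities to rates & Markov's inequality, \eqref{eq:chernoff}\\
\hline
A lower bound for the rates & Exponential series, Proposition \ref{prop:general}\\
\hline
Uniformity for $p\le q$ & Inequality \eqref{eq:chord}, Proposition \ref{prop:small}\\
\hline
Reduction of $p\ge q$ to $p=q$ & Inequality \eqref{eq:chord}, Proposition \ref{prop:large}\\
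\hline
\end{tabular}
\caption{The proof of Theorem \ref{thm:uniform}. The last step concerns bounded coordinates only.}\label{tab:guide}
\end{table}

\section{Assumptions and a general estimate}\label{sec:general}

\subsection{Exponential concentration for a fixed $p$}

Let ${\bf x}=(x_1,\dots,x_n)$ be a random vector and put $X=|x_1|$.

\begin{assume}\label{as:iid}
The coordinates $x_i$ are i.i.d., with a law that does not depend on $n$, and $\PP(X=0)<1$.
\end{assume}

In \cite{TGMG} the variable $X$ is also required to be non-constant. We do not need this. Call an exponent $q\in(0,\infty)$ \emph{admissible} if $E[e^{\tau X^q}]<\infty$ for some $\tau>0$.

\begin{assume}\label{as:tail}
An admissible exponent exists.
\end{assume}

If $X$ is unbounded, let $p_0$ be any admissible exponent. If $X$ is bounded, every $q\in(0,\infty)$ is admissible and we set $p_0=\infty$. The two assumptions give $0<\mu_p<\infty$ for all $p\in(0,\infty)$. Put
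\[
m_p=\mu_p^{1/p},\qquad R_p=\frac{\|{\bf x}\|_p}{(n\mu_p)^{1/p}}.
\]
For $\delta\in(0,1)$, the rates studied in \cite{TGMG} are
\begin{equation}\label{eq:rates}
\begin{split}
\Lambda^\pm(p,\delta)&=\sup_{t\ge0}\lambda^\pm(t,p,\delta)\in[0,\infty],\\
\lambda^\pm(t,p,\delta)&=\pm t(1\pm\delta)^p\mu_p-\log E[e^{\pm tX^p}].
\end{split}
\end{equation}
Markov's inequality for $\exp(\pm t\sum_i|x_i|^p)$, together with independence, bounds $\PP(\pm(R_p-1)\ge\delta)$ by $e^{-n\lambda^\pm(t,p,\delta)}$. Optimizing over $t$ gives Chernoff's bounds
\begin{equation}\label{eq:chernoff}
\PP(R_p\ge1+\delta)\le e^{-n\Lambda^+(p,\delta)},\qquad
\PP(R_p\le1-\delta)\le e^{-n\Lambda^-(p,\delta)},\qquad n\ge1.
\end{equation}

The task is therefore to bound $\Lambda^\pm$ from below. We do so in terms of
\[
h_p(u)=\frac{u^p-1}{p},\qquad u\ge0.
\]
This function increases in $u$ and vanishes at $u=1$. For $u>0$ it is the slope of the chord over $[0,p]$ of the convex function $z\mapsto u^z$, whose derivative at $0$ is $\log u$. Hence
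\begin{equation}\label{eq:chord}
\log u\le h_p(u)\le h_q(u)\qquad\text{for } u>0,\ 0<p\le q<\infty.
\end{equation}

\begin{proposition}\label{prop:general}
Let $p,r\in(0,\infty)$, and suppose that $E[e^{r|h_p(X)|}]\le K<\infty$. Then, for all $\delta\in(0,1)$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:general}
\Lambda^\pm(p,\delta)\ge\theta\,r\mu_p\,|h_p(1\pm\delta)|-K\theta^2.
\end{equation}
\end{proposition}

\begin{proof}
The exponential series gives $e^{\theta v}\le1+\theta v+\theta^2e^{|v|}$ for all real $v$. Take $v=\pm rh_p(X)$ and $t=\theta r/p$, so that $\theta v=\pm t(X^p-1)$. Taking expectations and using $\log(1+z)\le z$, we get
\[
\log E[e^{\pm t(X^p-1)}]\le\pm t(\mu_p-1)+K\theta^2,
\]
that is, $\log E[e^{\pm tX^p}]\le\pm t\mu_p+K\theta^2$. By \eqref{eq:rates},
\[
\lambda^\pm(t,p,\delta)\ge t\mu_p\,|(1\pm\delta)^p-1|-K\theta^2,
\]
and this is the right-hand side of \eqref{eq:general}.
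\end{proof}

Concentration for a fixed $p$ follows at once.

\begin{theorem}[\cite{TGMG}]\label{thm:fixed}
Let Assumptions \ref{as:iid} and \ref{as:tail} hold, let $p\in(0,p_0]$ be finite, and let $\delta\in(0,1)$. Then the rates in \eqref{eq:chernoff} are positive, and they are exact:
\[
\lim_{n\to\infty}\frac1n\log\PP\big(\pm(R_p-1)\ge\delta\big)=-\Lambda^\pm(p,\delta).
\]
\end{theorem}

\begin{proof}
Choose an admissible $q\ge p$. Since $|h_p(X)|\le(1+X^q)/p$, Proposition \ref{prop:general} applies for some $r>0$, and its bound is positive for small $\theta>0$.

As in \cite{TGMG}, exactness is an instance of Cram\'er's theorem \cite{CP}: for i.i.d.\ real random variables $Z_i$ and any real $z$,
\[
\lim_{n\to\infty}\frac1n\log\PP(Z_1+\dots+Z_n\ge nz)=-\sup_{t\ge0}\big(tz-\log E[e^{tZ_1}]\big).
\]
Take $Z_i=\pm|x_i|^p$ and $z=\pm(1\pm\delta)^p\mu_p$.
\end{proof}

Cram\'er's theorem is not used anywhere else in this paper.

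\subsection{Failure of uniformity for an atom at zero}

A bound that is uniform in $p$ needs a further hypothesis, as the following class of distributions shows.

\begin{assume}\label{as:atom}
The probability $a=\PP(X=0)$ lies in $(0,1)$, and $\mu_{p_1}<\infty$ for some $p_1>0$.
\end{assume}

\begin{theorem}[\cite{TGMG}]\label{thm:anti}
Let Assumptions \ref{as:iid} and \ref{as:atom} hold, and let $\delta,\Delta\in(0,1)$. There is an $N$ such that, for each $n>N$, we have $\PP(|R_p-1|\le\delta)\le\Delta$ for all sufficiently small $p>0$. If $a$ is irrational, one can take $N=0$.
\end{theorem}

\begin{proof}
We follow the argument of \cite{TGMG}, using Fatou's lemma to shorten it. The event in question is
\[
(1-\delta)^pn\mu_p\le\sum_{i=1}^n|x_i|^p\le(1+\delta)^pn\mu_p.
\]
Fix $n$ and let $p\to0+$. The sum tends to the number $k_n$ of non-zero coordinates. Both bounds tend to $n(1-a)$, by dominated convergence with majorant $1+X^{p_1}$. Fatou's lemma, applied to the complementary event, gives
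\[
\limsup_{p\to0+}\PP(|R_p-1|\le\delta)\le\PP\big(k_n=n(1-a)\big).
\]
The right-hand side is zero if $a$ is irrational. For every $a\in(0,1)$ it tends to zero as $n\to\infty$, by the central limit theorem for the binomial variable $k_n$.
\end{proof}

\section{Exponential concentration, uniformly in $p$}\label{sec:uniform}

Throughout this section we impose Assumptions \ref{as:iid} and \ref{as:tail} and the following condition, which implies that $X>0$ almost surely.

\begin{assume}\label{as:neg}
$E[X^{-y_0}]<\infty$ for some $y_0>0$.
\end{assume}

\subsection{Concentration for small and moderate $p$}

\begin{proposition}\label{prop:small}
Let $q,\tau\in(0,\infty)$ satisfy $E[e^{\tau X^q}]<\infty$, and define the positive constants
\[
r=\min\{1,y_0,\tau q\},\qquad
K=E[X^{-y_0}]+E[e^{\tau X^q}],\qquad
g=\frac{r\,E[\min\{1,X^q\}]}{q+2}.
\]
Then
\begin{equation}\label{eq:quadratic}
\Lambda^\pm(p,\delta)\ge\frac{g^2}{4K}\,\delta^2\qquad\text{for all } p\in(0,q],\ \delta\in(0,1).
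\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:chord}, the quantity $r|h_p(X)|$ is at most $-y_0\log X$ when $X\le1$, and at most $rh_q(X)\le\tau X^q$ when $X\ge1$. Hence $E[e^{r|h_p(X)|}]\le K$. Again by \eqref{eq:chord},
\[
h_p(1+\delta)\ge\log(1+\delta)\ge\frac\delta2,\qquad
-h_p(1-\delta)\ge\frac{1-(1-\delta)^{q+2}}{q+2}\ge\frac{\delta}{q+2}.
\]
Since $X^p\ge\min\{1,X^q\}$, Proposition \ref{prop:general} gives $\Lambda^\pm(p,\delta)\ge g\delta\theta-K\theta^2$. Take $\theta=g\delta/(2K)$, which lies in $[0,1]$ because $g\le1\le K$.
\end{proof}

\subsection{Concentration for large $p$ and bounded coordinates}

Suppose now that $B=\operatorname{ess\,sup}X$ is finite. For large $p$ the upper tail is empty, and the lower tail can be compared with the lower tail at a single exponent.

\begin{proposition}\label{prop:large}
If $B<\infty$, then for every $\delta\in(0,1)$ there is a $q\in(0,\infty)$ such that
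\[
\Lambda^+(p,\delta)=\infty,\qquad\Lambda^-(p,\delta)\ge\Lambda^-(q,\delta/2)\qquad\text{for all } p\in[q,\infty).
\]
\end{proposition}

\begin{proof}
For $0<u<B$ we have $0<u\,\PP(X>u)^{1/p}\le m_p\le B$, so $m_p\to B$ as $p\to\infty$. Choose $q$ such that $m_p\ge(1-\delta/2)B$ for all $p\ge q$, and fix such a $p$. Then $(1+\delta)m_p>B$, and so
\[
\lambda^+(t,p,\delta)\ge t\big((1+\delta)^p\mu_p-B^p\big)\to\infty\qquad\text{as } t\to\infty.
\]
For the lower tail put $b=(1-\delta)m_p$ and $d=(1-\delta/2)m_q$. Then $b\le(1-\delta/2)^2B\le d$, and \eqref{eq:chord} gives $h_p(X/b)\ge h_q(X/b)\ge h_q(X/d)$. Consequently
\[
\Lambda^-(p,\delta)
=\sup_{s\ge0}\big(-\log E[e^{-sh_p(X/b)}]\big)
\ge\sup_{s\ge0}\big(-\log E[e^{-sh_q(X/d)}]\big)
=\Lambda^-(q,\delta/2).
\]
The two equalities are definition \eqref{eq:rates}, with $t=s/(pb^p)$ and $t=s/(qd^q)$ respectively.
\end{proof}

At $p=\infty$ we set, as in \cite{TGMG},
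\begin{equation}\label{eq:infinity}
R_\infty=\frac{\max_i|x_i|}{B},\qquad
\Lambda^+(\infty,\delta)=\infty,\qquad
\Lambda^-(\infty,\delta)=-\log\PP\big(X\le(1-\delta)B\big).
\end{equation}
Both rates are positive by the definition of $B$, and \eqref{eq:chernoff} holds with equality.

\subsection{Uniform concentration over the whole range of $p$}

Define
\[
f_*^\pm(\delta)=\inf_{p\in(0,p_0]}\Lambda^\pm(p,\delta),\qquad
f^*(\delta)=\min\{f_*^+(\delta),f_*^-(\delta)\}.
\]

\begin{theorem}[\cite{TGMG}]\label{thm:uniform}
Let Assumptions \ref{as:iid}, \ref{as:tail} and \ref{as:neg} hold. Let $p_0$ be any admissible exponent if $X$ is unbounded, and $p_0=\infty$ if $X$ is bounded. Then $f_*^\pm(\delta)>0$ for every $\delta\in(0,1)$, and for all $n\ge1$ and all $p\in(0,p_0]$,
\begin{equation}\label{eq:onesided}
\PP(R_p\ge1+\delta)\le e^{-nf_*^+(\delta)},\qquad
\PP(R_p\le1-\delta)\le e^{-nf_*^-(\delta)}.
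\end{equation}
Consequently
\begin{equation}\label{eq:twosided}
\PP(1-\delta<R_p<1+\delta)\ge1-2e^{-nf^*(\delta)}.
\end{equation}
\end{theorem}

\begin{proof}
Inequalities \eqref{eq:onesided} and \eqref{eq:twosided} follow from \eqref{eq:chernoff}. If $p_0<\infty$, positivity is Proposition \ref{prop:small} with $q=p_0$. If $p_0=\infty$, take $q$ from Proposition \ref{prop:large}, and then $g$ and $K$ from Proposition \ref{prop:small} with $\tau=1$. The two propositions give $\Lambda^\pm(p,\delta)\ge g^2\delta^2/(16K)$ for every finite $p$. The remaining rates \eqref{eq:infinity} are positive as well.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the original proof}

The proof in \cite{TGMG} has four stages. It shows that the rates are positive for each $p$ by differentiating at $t=0$ (Proposition 1 and Theorem 1 there). It bounds their lower limit as $p\to0$ by a second rate function, using dominated and monotone convergence, and proves that this function is positive too (Proposition 3 there). It estimates their limits as $p\to\infty$ by comparison with two-valued variables (Proposition 6 there). Finally, it combines these facts by lower semicontinuity.

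Propositions \ref{prop:general} and \ref{prop:small} above replace the first, second and fourth stages, and Proposition \ref{prop:large} replaces the third. Our proof of Theorem \ref{thm:uniform} uses no limiting rate function and no compactness, and it never exchanges a limit with an expectation. The limiting formulas of \cite{TGMG} carry information beyond Theorem \ref{thm:uniform}, and we do not rederive them.

\subsection{Size of the rates}

The rates in Theorem \ref{thm:uniform} are exactly those of \cite{TGMG}. The explicit lower bound \eqref{eq:quadratic} is an addition, and its constant was chosen for simplicity. For $X$ uniform on $[0,1]$, the values $q=1$ and $y_0=\tau=1/2$ give $g=1/12$ and $K=2\sqrt e$. Hence $\Lambda^\pm(p,\delta)\ge\delta^2/1900$ for all $p\in(0,1]$ and $\delta\in(0,1)$. The quadratic bound of \cite[Proposition 11]{TGMG} allows any constant below $1/2$ in this example, but it is stated only for $\delta$ below a threshold that depends on $p$.

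In general a quadratic bound cannot hold on all of $(0,\infty]$. If $X$ has density $3(1-u)^2$ on $[0,1]$, then the hypotheses of Theorem \ref{thm:uniform} hold, but $\Lambda^-(\infty,\delta)=-\log(1-\delta^3)$.

\subsection{The negative moment is necessary}

Theorems \ref{thm:anti} and \ref{thm:uniform} do not cover distributions with neither an atom at zero nor a negative moment. An example is $X=e^{-1/U}$, with $U$ uniform on $(0,1)$. Uniform exponential concentration fails for these too.

\begin{proposition}\label{prop:converse}
Let Assumptions \ref{as:iid} and \ref{as:tail} hold. If $f^*(\delta)>0$ for some $\delta\in(0,1)$, then Assumption \ref{as:neg} holds.
\end{proposition}

\begin{proof}
Fix $c\in(0,f^*(\delta))$. By \eqref{eq:chernoff}, $\PP(|R_p-1|\ge\delta)\le2e^{-cn}$ for all $n\ge1$ and $p\in(0,p_0]$. Theorem \ref{thm:anti} then excludes an atom at zero.

Form ${\bf x}'$ from ${\bf x}$ by replacing $x_1$ with a copy independent of ${\bf x}$, and let $X'$ be the absolute value of this copy. Put $\kappa=(1+\delta)/(1-\delta)$. Applying the concentration bound to both vectors gives
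\[
\PP\big(\|{\bf x}'\|_p/\|{\bf x}\|_p>\kappa\big)\le4e^{-cn}.
\]
Fix $n$ and let $p\to0+$. The power mean $n^{-1/p}\|{\bf x}\|_p$ tends to the geometric mean of the $|x_i|$, so the ratio of the norms tends to $(X'/X)^{1/n}$. By Fatou's lemma, $\PP(X'/X>\kappa^n)\le4e^{-cn}$ for every $n\ge1$. Therefore, for $0<y<c/\log\kappa$,
\[
\mu_y\,E[X^{-y}]=E[(X'/X)^y]\le\kappa^y+4\sum_{n\ge1}\kappa^{(n+1)y}e^{-cn}<\infty.
\]
Since $\mu_y>0$, the claim follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The uniform concentration theorem of Tyukin, Grechuk, Mirkes and Gorban follows from a second-order bound on the exponential function and the monotonicity of $(u^p-1)/p$ in $p$. Their two integrability hypotheses control the two tails of the transformed coordinate, and the corresponding expectations add up to the constant $K$ in the explicit rate. For light-tailed i.i.d.\ coordinates, a finite negative moment is both necessary and sufficient for exponential concentration uniformly in $p$.

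\end{document}
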